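# Exact Gradients for Stochastic Spiking Neural Networks Need Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Holberg and Salvi showed that stochastic spiking neural networks (SSNNs) can be differentiated path by path. We determine what it costs to estimate the gradient of an expectation in this way. Consider a stationary SSNN of any size, with any weights, whose intensity is bounded above and below. The exact gradient of a smoothed spike count on $[0,T]$ is unbiased. Yet, whenever the firing rate has a nonzero derivative, its variance grows exponentially in $T$, and a batch of $e^{cT}$ samples still has relative error bounded away from zero. A score-function estimator needs only $O(T)$ samples. The failure does not require chaos: in feed-forward networks the exact gradient converges in law while its mean diverges. For a single neuron we find the sharp law. A batch of $M$ samples returns the fraction $\min\{1,\log M/(hT)\}$ of the true gradient, for a constant $h>0$. The proofs rest on a moment inequality for Markov-dependent products of random matrices, which needs no irreducibility, invertibility or integrability of the matrices and also applies to other differential equations with events.

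## 1 Introduction

A stochastic spiking network is trained by adjusting its parameters until its spike trains have a desired law. The basic unit is the stochastic leaky integrate-and-fire (SLIF) neuron

$$dv_t=\mu_1(c_1-v_t)\,dt+\sigma\,dB_t,\qquad ds_t=\lambda(v_t)\,dt. \tag{1}$$

The neuron spikes when the clock $s$ reaches zero. The potential $v$ is then lowered and the clock restarts from a random negative value.

Holberg and Salvi [1] treat networks of such neurons as stochastic differential equations with events (Event SDEs). They prove that almost every path is differentiable in the parameters and give a recursion for the derivative. Gradient descent requires more: the average of these derivatives over a moderate batch must approximate the derivative of the expectation. The questions left open in [1] include how exact gradients compare with other methods, whether noise helps learning, and whether the recursion leads to an effective online algorithm. Each depends on how the estimator behaves as the horizon $T$ grows.

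One might expect difficulties only in chaotic recurrent networks. We show that they occur for every choice of weights. With positive probability, noise and resets make a network forget a small displacement of its spikes. A spike count, however, accumulates the effect of a parameter over the whole of $[0,T]$. Together these two facts force the gradient to have exponentially large fluctuations.

### 1.1 Contributions

Our main tool is Theorem 3.1. If the linearised dynamics can contract, the effect of the distant past on a pathwise gradient is exponentially small in $L^q$ compared with the size of the gradient in $L^p$, for all $q<p$. It follows that pathwise gradients cannot track a linearly growing derivative without exponentially many samples (Theorem 3.2). No assumption is made on the sign of the Lyapunov exponent.

We verify the hypotheses for the SSNN of [1] with arbitrary weights and with intensity bounded above and below. This gives exponential growth of every moment above the first, and an exponential separation from the score-function method (Theorem 3.3). To our knowledge, this is the first lower bound for exact spike-time gradients that holds throughout parameter space wherever the firing rate has a nonzero derivative.

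We then study the two architectures trained in [1]. In feed-forward networks all moments below the first stay bounded (Theorem 4.1), and the exact gradient of the rescaled signature kernel loss tends to zero (Corollary 4.1). For a single neuron we determine the batch average to leading order (Theorem 4.2). Finally, we show that for this neuron no other causal rule for differentiating spike times does better (Proposition 4.1).

## 2 Related work

**Exact gradients for spiking networks.** Spike times are differentiated through the implicit function theorem in EventProp [2] and in neural event ODEs [3], and [1] extends this to rough noise. With a hard threshold, spikes can appear discontinuously. Klos and Memmesheimer [4] avoid this by using quadratic integrate-and-fire (QIF) neurons. Wenig, Memmesheimer and Klos [5] observe numerically that QIF loss landscapes are continuous but contain very steep transitions. These works do not establish the long-horizon sample complexity of the resulting estimators.

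**Exploding gradients.** Heavy-tailed pathwise sensitivities are well documented in chaotic systems [6, 7]. Fang and Giles [8] deduce exponential growth of the variance from assumed growth of the variation process. Suh et al. [9] point out that an unbiased pathwise estimator can appear biased in finite samples. Score-function estimators have at most polynomial variance under ergodicity assumptions [10, 11], and Theorem 3.3(iv) is a routine instance included for comparison.

**Random matrix products.** Power tails for random affine recursions go back to Kesten [12]. Strict convexity of moment growth rates is known for independent matrices under irreducibility and proximality assumptions [13]. The Jacobians of a network are Markov-dependent and often reducible, and we need a finite-time bound that is uniform in the observable. Our proof uses a probabilistic version of the extremal norms of Rota and Strang [14]. The expansion over index paths is inspired by Bochi [15], and the bound on increasing subsequences is the classical first moment bound [16].

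**Synchronisation and importance sampling.** Common noise is known to synchronise oscillators [17]. The closest precedent we know for our single-neuron result is the Wigner time delay in a one-dimensional random potential, which has a limit law although its mean grows linearly [18]. The threshold in Theorem 4.2 comes from the truncation argument used by Chatterjee and Diaconis for importance sampling [19].

## 3 Exact gradients over long horizons

Horizons are integers. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for every $p>0$. The positive constants $c$ and $C$ may change from line to line.

### 3.1 Stochastic spiking neural networks

We use the network of [1] with constant input currents $c_k$. Between spikes, neuron $k\in\{1,\dots,K\}$ satisfies

$$dv^k=\mu_1(c_k+i^k-v^k)\,dt+\sigma_1\,dB^k,\qquad di^k=-\mu_2 i^k\,dt+\sigma_2\,dB^k,\qquad ds^k=\lambda(v^k)\,dt.$$

The $B^k$ are independent planar Brownian motions, and $\sigma_1,\sigma_2$ are the rows of a $2\times2$ matrix $\sigma$. When $s^k$ reaches zero, $v^k$ decreases by $v_{reset}$, each $i^j$ with $j\ne k$ increases by $w_{kj}$, and $s^k$ restarts at $\log u-\alpha$ with a fresh uniform variable $u$. We also allow the *scalar neuron* (1), which has no variable $i$.

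**Assumption 3.1.** We have $\mu_1,\mu_2,v_{reset}>0$ and $\alpha\ge0$, and $\sigma$ is invertible. The intensity is $C^1$, its derivative is positive and bounded, and $0<\lambda_-\le\lambda\le\lambda_+<\infty$.

The weights are unrestricted. The lower bound on $\lambda$ excludes small denominators as a source of large gradients.

Collecting the potentials and currents in a vector $x$, we can write

$$dx=(a-\Gamma x)\,dt+\Sigma\,dB+\sum_kJ_k\,dN^k,$$

where $N^k$ counts the spikes of neuron $k$. The matrix $\Sigma$ is invertible and $e^{-\Gamma t}$ decays exponentially. Let the input currents and weights depend affinely on a real parameter $\theta$, and write $\partial=\partial_\theta$.

The recursion of [1, Theorem 3.2] for $\xi=\partial(x,s)$ takes the following form. Between spikes,

$$\dot\xi^x=-\Gamma\xi^x+\partial a,\qquad \dot\xi^{s_j}=\lambda'(v^j)\,\xi^{v_j}. \tag{2}$$

At a spike time $\tau$ of neuron $k$,

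$$\partial\tau=-\frac{\xi^{s_k}_{\tau-}}{\lambda(v^k_{\tau-})},\qquad \xi^x_\tau=\xi^x_{\tau-}+\partial J_k+\Gamma J_k\,\partial\tau,\qquad \xi^{s_k}_\tau=\frac{\lambda(v^k_\tau)}{\lambda(v^k_{\tau-})}\,\xi^{s_k}_{\tau-}, \tag{3}$$

and the other clock coordinates do not jump.

Let $r^k$ be the unused part of the refractory offset. It equals $\alpha$ after a spike and decreases at speed $\lambda(v^k)$ until it reaches zero. Then $y=(x,r)$ is a Markov process in which neuron $k$ spikes at rate $\lambda(v^k)\mathbf 1\{r^k=0\}$. Given the past of $y$, the variables $-s^k-r^k$ are independent standard exponentials. Unless a starting point is indicated, $y_0$ has the stationary law (Lemma B.2). It is held fixed when we differentiate, so $\xi_0=0$.

Fix a neuron $k$. Its spike count is piecewise constant in $\theta$, so we consider the smoothed count and its exact gradient,

$$\Phi_T=\frac1{1+\alpha}\int_0^T\lambda(v^k_t)\,dt,\qquad G_T=\partial\Phi_T=\frac{\xi^{s_k}_T}{1+\alpha}.$$

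Wald's identity gives $\mathbb E\Phi_T=\mathbb EN^k_T+O(1)$. A bar, as in $\bar G_T$, denotes the average over $M$ independent runs.

### 3.2 Model definition

Sampling (2)–(3) at integer times gives a random affine recursion. The same holds for any Markov Event SDE with pathwise derivatives.

**Definition 3.1 (Markov sensitivity).** Let $(y_n)$ be a stationary Markov chain on a Polish space, with marginal law $\pi$. Let $A_n\in\mathbb R^{d\times d}$ and $b_n\in\mathbb R^d$ be random, and suppose that the law of $(y_{n+1},A_{n+1},b_{n+1})$ given the past $\mathcal F_n$ is a fixed kernel evaluated at $y_n$. For a measurable row vector $\ell(y)$, set

$$\xi_0=0,\qquad \xi_n=A_n\xi_{n-1}+b_n,\qquad G_n=\ell(y_n)\,\xi_n.$$

We write $A_{m,n}=A_n\cdots A_{m+1}$. Let $G_{m,n}$ be the value of $G_n$ when $\xi$ is restarted from zero at time $m$, as in truncated backpropagation. It has the law of $G_{n-m}$, and

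$$G_n-G_{m,n}=\ell(y_n)A_{m,n}\,\xi_m. \tag{4}$$

**Assumption 3.2.** The chain $(y_n)$ is irreducible, aperiodic and geometrically ergodic.

**Assumption 3.3.** There are a set $U$ with $\pi(U)>0$, a probability measure $\nu$ on $U$, an integer $L$ and $\delta>0$ such that

$$\mathbb P_y\big(y_L\in\cdot\,,\ \|A_{0,L}\|\le\tfrac12\big)\ge\delta\,\nu(\cdot)\qquad\text{for all }y\in U.$$

Assumption 3.3 asks only that contraction be possible. It may be very unlikely, and typical paths may be chaotic. A resting state is enough.

**Proposition 3.1.** *Consider an Event SDE with inter-event dynamics $dy=\mu(y)\,dt+\sigma\,dB$, where $\mu$ is smooth and $\sigma$ is constant. Suppose that its pathwise derivatives exist almost surely and that Assumption 3.2 holds. Let $y_*\in\operatorname{supp}\pi$ have a neighbourhood meeting no event surface, and suppose that*

1. *$\mu(y_*)$ lies in the image of $\sigma$;*
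2. *all eigenvalues of $\nabla\mu(y_*)$ have negative real part;*
3. *the columns of $\nabla\mu(y_*)^j\sigma$, $j\ge0$, span the state space.*

*Then Assumption 3.3 holds.*

Conditions 1–3 hold at the resting state produced by low constant inputs in hard-threshold LIF and QIF networks with independent noise in each synaptic current.

### 3.3 Backpropagation

**Theorem 3.1.** *Let Assumptions 3.2 and 3.3 hold, and let $0<q<p<\infty$. There are $c,C>0$, independent of $\ell$, such that for all $m,n\ge0$*

$$\|G_{m+n}-G_{m,m+n}\|_q\le Ce^{-cn}\max_{t\le m+n}\|G_t\|_p.$$

Thus a gradient whose moments grow subexponentially has exponentially short memory. This limits what it can estimate.

**Theorem 3.2.** *Let Assumptions 3.2 and 3.3 hold, and let $0<p\le1$. There is $c>0$ such that, for every $g\neq0$, all large $T$ and all $M\le e^{cT}$,*

$$\max_{t\le T}\|\bar G_t-gt\|_p\ge2^{-1-1/p}\,|g|\,T.$$

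*Remark 3.1.* Large variance alone would not give this conclusion, since rare outliers need not affect a sample mean. Theorem 3.2 holds for arbitrarily small $p$ and does not assume that $G_t$ is unbiased.

For SSNNs we can verify both assumptions and remove the maximum over horizons.

**Theorem 3.3.** *An SSNN satisfying Assumption 3.1 also satisfies Assumptions 3.2 and 3.3. The firing rate $\rho(\theta)=\lim_T\mathbb EN^k_T/T$ is continuously differentiable. With $g=\rho'(\theta)$:*

*(i) $\mathbb EG_T=\partial\,\mathbb E\Phi_T=gT+O(1)$.*

*If $g\ne0$, the following also hold for all large $T$.*

*(ii) For each $p>1$ there are $c,C>0$ with $e^{cT}\le\|G_T\|_p\le e^{CT}$.*

*(iii) There is $c>0$ such that $\mathbb E|\bar G_T-\mathbb EG_T|\ge c\,|\mathbb EG_T|$ for every $M\le e^{cT}$.*

*(iv) There is a score-function estimator with mean $\mathbb EG_T$ whose batch average has relative root mean square error at most $C\sqrt{T/M}$.*

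*Remark 3.2.* By (9) below, the lower bound in (ii) also holds for $\sum_{\tau\le T}|\partial\tau|$. The spike time derivatives themselves therefore have exponentially growing moments.

*Remark 3.3.* The reset cannot be omitted. For the scalar neuron with $v_{reset}=0$, equations (2)–(3) give $0\le G_T\le CT$.

## 4 Training stochastic spiking neural networks

Assumption 3.1 is in force throughout this section.

### 4.1 Feed-forward networks

We call a network *feed-forward* if the directed graph of its nonzero weights has no cycle.

**Theorem 4.1.** *In a feed-forward network, $\sup_T\mathbb E|\xi_T|^q<\infty$ for every $0<q<1$, and $G_T$ converges in law to a finite random variable.*

When $g\ne0$, the critical moment is therefore exactly the first. Lower moments are bounded, the mean grows linearly, and higher moments grow exponentially. A typical run shows no sign of an exploding gradient.

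### 4.2 The signature kernel loss

The loss in [1] is an empirical squared maximum mean discrepancy, with kernel the inner product of Marcus signatures. To obtain a limit as $T\to\infty$, we truncate the signature at a fixed depth and apply it to the rescaled paths $u\mapsto(u,N_{uT}/T)$, $u\in[0,1]$.

Let $\mathcal L_T(\theta)$ be the unbiased empirical loss computed from $M$ generated and $M$ observed spike trains. The observed trains come from a stationary SSNN with vector of firing rates $\boldsymbol\rho^*$. Write $\mathrm{Sig}(\boldsymbol\rho)$ for the truncated signature of the line $u\mapsto(u,u\boldsymbol\rho)$.

**Corollary 4.1.** *For a feed-forward network and $2\le M\le T^A$ with $A$ fixed, we have in probability*

$$\mathcal L_T(\theta)\to|\mathrm{Sig}(\boldsymbol\rho(\theta))-\mathrm{Sig}(\boldsymbol\rho^*)|^2,\qquad \partial\mathcal L_T(\theta)\to0.$$

The limiting loss detects every mismatch in firing rates, while its exact gradient vanishes.

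### 4.3 Input current estimation

**Theorem 4.2.** *For the scalar neuron with $\theta=c_1$ we have $g>0$. There is $h\in(0,\infty)$ such that, as $M,T\to\infty$ in any manner,*

$$\frac{\bar G_T}{g\,\min\{T,\ h^{-1}\log M\}}\longrightarrow1\qquad\text{in probability.}$$

A batch of size $M$ sees only the last $h^{-1}\log M$ units of time. In particular, $e^{\beta T}$ samples recover the fraction $\min\{1,\beta/h\}$ of the true gradient.

### 4.4 Online learning

One might hope to avoid these bounds by parameterising the firing mechanism differently. Consider the scalar neuron and regard $B$ as its input signal. Put $\mathcal B=\sigma(y_0,B)$. We call integrable variables $\dot\tau_1,\dot\tau_2,\dots$ an *unbiased causal rule* if two conditions hold.

1. Given $\mathcal B$ and $\tau_1,\dots,\tau_n$, the variable $\dot\tau_n$ is independent of the later spike times.
2. For all $n$ and $f\in C^1_b(\mathbb R^n)$,

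$$\mathbb E\Big[\sum_{j\le n}\partial_jf(\tau_1,\dots,\tau_n)\,\dot\tau_j\,\Big|\,\mathcal B\Big]=\partial_\theta\,\mathbb E[f(\tau_1,\dots,\tau_n)\mid\mathcal B].$$

The next result applies, one spike at a time, the uniqueness of solutions to the one-dimensional transport equation (compare [20]).

**Proposition 4.1.** *Every unbiased causal rule satisfies $\mathbb E[\dot\tau_n\mid\mathcal B,\tau_1,\tau_2,\dots]=\partial\tau_n$. Hence the lower bounds in Theorem 3.3(ii) and (iii) remain true when $\dot\tau_n$ replaces $\partial\tau_n$ in the chain rule for $\Phi_T$.*

## 5 Conclusion

In SSNNs, the exact gradient of the smoothed spike count exists and is unbiased, but estimating its mean at horizon $T$ takes exponentially many samples whenever $g\ne0$. This holds for every connectivity, including a single neuron.

The results are asymptotic and the constants are not explicit, so they do not conflict with the short-horizon experiments of [1]. Our intensities may agree with the exponential intensity used there on any bounded interval, but not globally. We do not exclude biased estimators assembled from short windows, and we do not treat non-Markovian drivers. It would be useful to compute $h$ for realistic neurons, since it sets the horizon over which a given batch size suffices.

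## References

[1] C. Holberg and C. Salvi. Exact gradients for stochastic spiking neural networks driven by rough signals. arXiv:2405.13587, 2024.

[2] T. Wunderlich and C. Pehle. Event-based backpropagation can compute exact gradients for spiking neural networks. *Sci. Rep.* 11, 2021.

[3] R. T. Q. Chen, B. Amos and M. Nickel. Learning neural event functions for ordinary differential equations. *ICLR*, 2021.

[4] C. Klos and R.-M. Memmesheimer. Smooth exact gradient descent learning in spiking neural networks. *Phys. Rev. Lett.* 134, 2025.

[5] C. Wenig, R.-M. Memmesheimer and C. Klos. Quadratic integrate-and-fire neurons exhibit less fragmented loss landscapes and outperform leaky integrate-and-fire neurons in spike-based gradient descent. arXiv:2606.03935, 2026.

[6] G. Eyink, T. Haine and D. Lea. Ruelle's linear response formula, ensemble adjoint schemes and Lévy flights. *Nonlinearity* 17, 2004.

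[7] L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

[8] W. Fang and M. Giles. Importance sampling for pathwise sensitivity of stochastic chaotic systems. arXiv:2005.12160, 2020.

[9] H. J. T. Suh, M. Simchowitz, K. Zhang and R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.

[10] P. Glynn and M. Olvera-Cravioto. Likelihood ratio gradient estimation for steady-state parameters. arXiv:1707.02659, 2017.

[11] T. Wang and P. Plecháč. Steady state sensitivity analysis of continuous time Markov chains. arXiv:1804.00585, 2018.

[12] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

[13] Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. H. Poincaré Probab. Statist.* 52, 2016.

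[14] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

[15] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.* 368, 2003.

[16] J. M. Hammersley. A few seedlings of research. *Proc. Sixth Berkeley Symp.*, 1972.

[17] J. Teramae and D. Tanaka. Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators. *Phys. Rev. Lett.* 93, 2004.

[18] C. Texier and A. Comtet. Universality of the Wigner time delay distribution for one-dimensional random potentials. *Phys. Rev. Lett.* 82, 1999.

[19] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[20] M. Jankowiak and F. Obermeyer. Pathwise derivatives beyond the reparameterization trick. *ICML*, 2018.

[21] J. Dedecker and S. Gouëzel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.* 20, 2015.

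[22] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.

[23] M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63, 2011.

[24] H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31, 1960.

# Appendix

Appendix A proves the results on general Markov sensitivities. Appendix B proves Theorem 3.3. Appendix C treats feed-forward networks and the signature loss, and Appendix D treats the scalar neuron.

## A Markov-dependent matrix products

### A.1 Adapted gauges

Fix $p>0$. A *gauge* is a lower semicontinuous, absolutely homogeneous function $\mathsf N:\mathbb R^d\to[0,\infty]$ with $\mathsf N(\xi+\eta)\le2^{1/p}(\mathsf N(\xi)+\mathsf N(\eta))$. We use the convention $0\cdot\infty=0$. The numbers

$$\kappa_i(\mathsf N)=\inf_{\dim F=i}\ \sup_{\xi\in F,\,|\xi|=1}\mathsf N(\xi),\qquad 1\le i\le d,$$

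are nondecreasing functions of $\mathsf N$.

**Lemma A.1.** *There is $C_0=C_0(d,p)\ge1$ such that every gauge admits an orthonormal basis $(u_i)$ with*

$$C_0^{-1}\max_i\kappa_i|\langle u_i,\xi\rangle|\le\mathsf N(\xi)\le C_0\max_i\kappa_i|\langle u_i,\xi\rangle|.$$

*Proof.* Let $u_i$ minimise $\mathsf N$ among unit vectors orthogonal to $u_1,\dots,u_{i-1}$. Let $\Pi_i$ be the orthogonal projection onto the span of $u_i,\dots,u_d$. Minimality gives $\mathsf N(u_i)|\langle u_i,\xi\rangle|\le\mathsf N(\Pi_i\xi)$. Since $\Pi_{i+1}\xi=\Pi_i\xi-\langle u_i,\xi\rangle u_i$, it follows that $\mathsf N(\Pi_{i+1}\xi)\le2^{1+1/p}\mathsf N(\Pi_i\xi)$. This proves the lower bound with $\mathsf N(u_i)$ in place of $\kappa_i$. The corresponding upper bound is the quasi-triangle inequality.

Taking $F=\operatorname{span}(u_1,\dots,u_i)$ gives $\kappa_i\le C\,\mathsf N(u_i)$. Every $i$-dimensional space contains a unit vector in the image of $\Pi_i$, so $\kappa_i\ge\mathsf N(u_i)$. ∎

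We apply the lemma to

$$\mathsf N_n(y,\xi)=\Big(\sum_{t=0}^n\mathbb E_y|\ell(y_t)A_{0,t}\xi|^p\Big)^{1/p}.$$

These are gauges by Fatou's lemma, and they increase with $n$. By measurable selection, the bases can be chosen universally measurable in $y$. The Markov property gives

$$\mathbb E_y\,\mathsf N_{n-t}(y_t,A_{0,t}\xi)^p\le\mathsf N_n(y,\xi)^p,\qquad t\le n. \tag{5}$$

A Euclidean contraction need not contract these gauges, which may be arbitrarily distorted and vary with $y$. The next lemma shows that a long enough run of contractions does so with positive probability.

**Lemma A.2.** *There are an integer $L_*$ and $\delta_*>0$, depending only on $d,p,\delta,L$, such that for $y\in U$, $n\ge L_*$ and $\mathsf N_n(y,\xi)<\infty$,*

$$\mathbb P_y\Big(\mathsf N_{n-L_*}(y_{L_*},A_{0,L_*}\xi)^p\le\tfrac12\mathsf N_n(y,\xi)^p\Big)\ge\delta_*.$$

*Proof.* Since $\nu(U)=1$, we can iterate Assumption 3.3. After changing $L$ and $\delta$, it holds with $\varepsilon=1/(2d)$ in place of $1/2$.

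For $y\in U$, restrict the law of $(y_L,A_{0,L})$ to $\{\|A_{0,L}\|\le\varepsilon\}$. Multiply it by the density of $\nu$ with respect to its first marginal, which is at most $1/\delta$. The result is a probability kernel with first marginal $\nu$, bounded by $1/\delta$ times the original kernel.

Run this kernel for $m$ steps from $y^0=y$, where $m$ is chosen below and $L_*=mL$. Call the law $\mathbb Q$ and the steps $(y^j,R_j)$. Under $\mathbb Q$, the states $y^1,\dots,y^m$ are independent with law $\nu$, and $\|R_j\|\le\varepsilon$. Since $\mathbb P_y\ge\delta^m\mathbb Q$, it suffices to show that the event has $\mathbb Q$-probability at least $1/2$.

Write $\mathsf N^j=\mathsf N_{n-jL}(y^j,\cdot)$, with numbers $\kappa^j_i$ and basis $u^j_i$. Put $R^j_{i'i}=\langle u^j_{i'},R_ju^{j-1}_i\rangle$.

*Step 1: single steps.* By (5), the conditional $\mathbb Q$-expectation of $\mathsf N^j(R_ju^{j-1}_i)^p$ is at most $\delta^{-1}(C_0\kappa_i^{j-1})^p$. Markov's inequality and Lemma A.1 show that, with probability at least $3/4$,

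$$\kappa^j_{i'}|R^j_{i'i}|\le\Lambda\,\kappa^{j-1}_i\quad\text{for all }i,i',j,\qquad \Lambda=C_0^2(4dm/\delta)^{1/p}. \tag{6}$$

*Step 2: increasing subsequences.* Fix $i$. The variables $\kappa_i^1,\dots,\kappa_i^m$ are independent. They are stochastically nonincreasing in $j$, because $\mathsf N_n$ increases with $n$. Represent them as quantile functions of independent uniform variables. A strictly increasing subsequence of the $\kappa^j_i$ then forces the corresponding uniforms to increase. Such a subsequence of length $k$ therefore exists with probability at most

$$\binom mk\frac1{k!}\le\Big(\frac{e^2m}{k^2}\Big)^k.$$

For large $m$, with probability at least $3/4$, none of the $d$ sequences has a strictly increasing subsequence longer than $3\sqrt m$.

*Step 3: index paths.* Work on the intersection of the two events. By Lemma A.1,

$$\mathsf N^m(R_m\cdots R_1\xi)\le C_0\sum_{i_0,\dots,i_m}\kappa^m_{i_m}\,|\langle u^0_{i_0},\xi\rangle|\prod_{j=1}^m|R^j_{i_ji_{j-1}}|.$$

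Consider a nonzero term and put $a_j=\kappa^j_{i_j}$. We have $a_0<\infty$ because $\mathsf N^0(\xi)<\infty$, and $a_m>0$. By (6), every $a_j$ is then finite and positive. The term is at most

$$C_0\,\mathsf N^0(\xi)\prod_{j=1}^mf_j,\qquad f_j=|R^j_{i_ji_{j-1}}|\,\frac{a_j}{a_{j-1}}\le\Lambda.$$

If $j\le j'$ and $a_{j'}\le a_j$, the ratios telescope and $f_{j+1}\cdots f_{j'}\le\varepsilon^{j'-j}$.

Start from $j_0=0$. Given $j_l$, let $j'$ be the last index with $a_{j'}\le a_{j_l}$, and use the telescoping bound up to $j'$. If $j'<m$, set $j_{l+1}=j'+1$, bound $f_{j_{l+1}}$ by $\Lambda$, and continue. Suppose that $\Lambda$ is used $k$ times. Then $a_{j_1}<\dots<a_{j_k}$. Grouping these indices by the value of $i_{j_l}$ and using Step 2 gives $k\le3d\sqrt m$.

Summing over the $d^{m+1}$ paths, we obtain

$$\mathsf N^m(R_m\cdots R_1\xi)\le C_0^2\,d\,2^{-m}(\Lambda/\varepsilon)^{3d\sqrt m}\,\mathsf N^0(\xi).$$

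The prefactor is $2^{-m}e^{O(\sqrt m\log m)}$, which is below $2^{-1/p}$ for large $m$. ∎

### A.2 Proof of Theorem 3.1

We may assume that $Z=\max_{t\le m+n}\|G_t\|_p$ is finite. By (5),

$$X_t=\mathsf N_{n-t}(y_{m+t},A_{m,m+t}\xi_m)^p,\qquad0\le t\le n,$$

is a nonnegative supermartingale. By (4) and stationarity,

$$X_n=|G_{m+n}-G_{m,m+n}|^p,\qquad\mathbb EX_0\le C(n+1)Z^p.$$

Let $\beta=q/p$, so that $X^\beta$ is also a supermartingale. Strict concavity gives $c_\beta>0$ with $z^\beta\le1+\beta(z-1)-c_\beta\mathbf 1\{z\le1/2\}$ for all $z\ge0$. Apply this to $X_{t+L_*}/X_t$, noting that $X$ stays at zero once it is there. Lemma A.2 gives

$$\mathbb E[X_{t+L_*}^\beta\mid\mathcal F_{m+t}]\le\big(1-c_\beta\delta_*\mathbf 1\{y_{m+t}\in U\}\big)X_t^\beta. \tag{7}$$

For a stationary chain satisfying Assumption 3.2 and $|f|\le1$, the inequality of [21] states that

$$\mathbb P\Big(\Big|\sum_{t<n}f(y_t)-n\pi(f)\Big|>z\Big)\le2e^{-cz^2/n}.$$

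Let $E$ be the event that $y_{m+t}\in U$ for at least $\pi(U)n/2$ times $t\le n-L_*$. Then $\mathbb P(E^c)\le Ce^{-cn}$.

On $E$, some residue class modulo $L_*$ contains at least $\pi(U)n/(2L_*)$ of these times. Along any fixed class, divide $X^\beta$ by $1-c_\beta\delta_*$ once for each earlier visit to $U$. By (7), the result is a supermartingale. Summing over the classes gives

$$\mathbb E[X_n^\beta;E]\le L_*e^{-cn}(\mathbb EX_0)^\beta.$$

Hölder's inequality gives $\mathbb E[X^\beta_n;E^c]\le(\mathbb EX_0)^\beta\,\mathbb P(E^c)^{1-\beta}$. Adding the two bounds and absorbing the power of $n+1$ into the exponential proves the theorem. ∎

### A.3 Proof of Theorem 3.2

Suppose that the bound fails for some large $T$. Then $\mathbb E|\bar G_t|^p\le CT^p$ for all $t\le T$.

Replacing one member of the batch by an independent copy shows that $\mathbb E|G_t-G_t'|^p\le2M^p\,\mathbb E|\bar G_t|^p$ for independent copies $G_t,G'_t$. The identity $G^1_t=\bar G_t+M^{-1}\sum_j(G_t^1-G_t^j)$ and subadditivity of $|\cdot|^p$ then give

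$$\mathbb E|G_t|^p\le2M\,\mathbb E|\bar G_t|^p\le CMT^p.$$

Take $m=\lceil3T/4\rceil$ and $q=p/2$. By Theorem 3.1,

$$\mathbb E|\bar G_T-\bar G_{m,T}|^q\le CM^{1-q}e^{-c'T}(MT^p)^{1/2}.$$

This tends to zero uniformly in $M\le e^{cT}$ if $c$ is small. Consequently

$$\big(\bar G_{m,T}-g(T-m)\big)-\big(\bar G_T-gT\big)=gm+o_{\mathbb P}(1).$$

Since $\bar G_{m,T}$ has the law of $\bar G_{T-m}$, we get

$$2\max_{t\le T}\mathbb E|\bar G_t-gt|^p\ge(1-o(1))(3|g|T/4)^p.$$

For large $T$ this contradicts the supposition. ∎

### A.4 Proof of Proposition 3.1

Choose $u$ with $\mu(y_*)+\sigma u=0$, and an inner product in which $\nabla\mu(y_*)$ is strictly dissipative. At $y_*$, the iterated brackets of $\mu+\sigma u$ with the columns of $\sigma$ are the columns of $\pm\nabla\mu(y_*)^j\sigma$. Hence there is a ball $O$ about $y_*$ that contains no events, on which $\nabla\mu$ is uniformly dissipative and the parabolic Hörmander condition holds. Along paths staying in $O$, we have $\|A_{0,t}\|\le Ce^{-ct}$.

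By Hörmander's theorem [22], the diffusion killed outside $O$ has a transition density that is continuous on $O\times O$ at time 1. This density is bounded below on $O_1\times U$, for a neighbourhood $O_1$ of $y_*$ and some ball $U$ with closure in $O$. Since $\pi(O_1)>0$, we have $\pi(U)>0$.

For large $L$, the flow of $\mu+\sigma u$ carries $\overline U$ into $O_1$ in time $L-1$ without leaving $O$. The diffusion does the same whenever $B_t$ stays close enough to $tu$, which has positive probability. Assumption 3.3 follows with $\nu$ uniform on $U$. ∎

## B Proof of Theorem 3.3

We allow initial offsets $r\in[0,\alpha+1]^K$. Fix an integer $\Delta>(\alpha+1)/\lambda_-$, so that every refractory period is shorter than $\Delta$. Put $V(y)=1+|x|$ and $\ell\xi=\xi^{s_k}/(1+\alpha)$. For real times, let $A_{u,t}$ be the propagator of (2)–(3) with $\partial a=\partial J_k=0$. In Lemmas B.1–B.3, constants are locally uniform in $\theta$.

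Variation of constants gives

$$x_t=z_t+\sum_{\tau\le t}e^{-\Gamma(t-\tau)}J_{k(\tau)}, \tag{8}$$

where $k(\tau)$ is the neuron that fires at $\tau$, and $z$ is a nondegenerate Ornstein–Uhlenbeck process determined by $x_0$ and $B$.

Let $\bar N_T$ be the number of spikes that the same uniform variables would produce with constant intensity $\lambda_+$ and no refractory offsets. It is Poisson with mean $K\lambda_+T$. It bounds the number of spikes in $[0,T]$ for all parameters and initial states. With $S_T=\sum_{\tau\le T}|\partial\tau|$, integrating (2)–(3) gives

$$|\xi_T|\le C(T+\bar N_T+S_T). \tag{9}$$

**Lemma B.1.** *For $t\le T$, the quantities $\|A_{0,t}\|$, $|\xi_t|$ and $S_T$ are at most $C^{1+T+\bar N_T}$. The expectation $\mathbb E_y\Phi_T$ may be differentiated under the integral in $\theta$, in $x$, and from the right in $r$. Its derivative in $\theta$ is continuous.*

*Proof.* The bounds hold because all coefficients in (2)–(3) are bounded. For given data, almost surely no two spikes coincide and none occurs at $T$. By (8) and the implicit function theorem, $\Phi_T$ is then $C^1$ near those data.

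It remains to dominate the difference quotients. Take two solutions with the same noise whose data differ by $\varepsilon$. Let $D(t)$ be the largest difference, over neurons $j$ and times $u\le t$, between their values of $s_0^j+\int_0^u\lambda(v^j)$. Corresponding spikes satisfy $|\tau-\tau'|\le D(\tau\wedge\tau')/\lambda_-$. Integrating the difference of (8) in time gives

$$D(t)\le C_T\,\varepsilon(1+\bar N_T)+C\sum_{\tau\wedge\tau'<t}D(\tau\wedge\tau').$$

Thus $D(T)\le C_T\varepsilon(1+\bar N_T)(1+C)^{\bar N_T}$, and dominated convergence applies. ∎

**Lemma B.2.** *The process $y$ has a unique stationary law $\pi$. There is $\gamma>0$ such that $|\mathbb E_yf(y_t)-\pi(f)|\le Ce^{-\gamma t}V(y)$ whenever $|f|\le V$. Moreover, $\sup_{t\in[n,n+1]}|x_t-e^{-\Gamma t}x_0|$ has exponential moments bounded uniformly in $n$ and $y$.*

*Proof.* The last claim follows from (8), since the spikes can be obtained by thinning a Poisson process of rate $K\lambda_+$. In particular, $\mathbb E_yV(y_t)\le Ce^{-ct}V(y)+C$.

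Given $B$, the probability of no spike before $t$ is at least $e^{-K\lambda_+t}$. For $t\ge\Delta$ we have $y_t=(z_t,0)$ on this event. The laws of $y_t$ from starting points in any bounded set therefore dominate a common nonzero measure.

Harris' theorem [23] states that a kernel with $PV\le\frac12V+C$, and with such a minorisation on every sublevel set of $V$, converges geometrically in the $V$-weighted total variation norm. Apply it to a large fixed $t$. ∎

This verifies Assumption 3.2. We next control the mean of the linearised flow.

**Lemma B.3.** *Let $\omega_t(y)=\mathbb E_y[\ell A_{0,t}]$ for $r\in[0,\alpha]^K$. There are a row vector $\omega(y)$ and $\gamma>0$ with*

$$|\omega_t(y)-\omega(y)|\le Ce^{-\gamma t}V(y).$$

*In particular, $|\omega_t|+|\omega|\le CV$ and $\omega(y)=\mathbb E_y[\omega(y_t)A_{0,t}]$.*

*Proof.* Put $\Psi_t(y)=\mathbb E_y\Phi_t-r^k/(1+\alpha)$. Increasing $r^j$ decreases $s_0^j$ by the same amount. So Lemma B.1 gives $\omega_t=(\nabla_x\Psi_t,-\nabla^+_r\Psi_t)$, where $\nabla^+$ denotes right derivatives.

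Start two copies from $y$ and $y'$ with $|y-y'|=\varepsilon\le1$. Use the same $B$, and generate their spikes by thinning the same Poisson random measures. Let $\zeta$ be the first time at which only one copy spikes.

Before $\zeta$ we have $|x_t-x'_t|\le C\varepsilon e^{-\gamma t}$ by (8). Corresponding refractory periods begin together and last less than $\Delta$. Those ending near time $t$ thus end within $C\varepsilon e^{-\gamma t}$ of each other, and there are boundedly many per unit time. Hence the compensator of $\zeta$ increases by at most $C\varepsilon e^{-\gamma n}$ on $[n,n+1]$. With the moment bound in Lemma B.2, this gives

$$\mathbb E\big[V(y_\zeta)+V(y'_\zeta);\ \zeta\in[n,n+1]\big]\le C\varepsilon e^{-\gamma n}V(y).$$

Apply the strong Markov property and Lemma B.2 at $\zeta$, and sum over $n\le t$. We obtain

$$|\mathbb E_y\lambda(v^k_t)-\mathbb E_{y'}\lambda(v^k_t)|\le C\varepsilon(1+t)e^{-\gamma t}V(y).$$

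By Lemma B.2, $\Psi=\lim_t(\Psi_t-\rho t)$ exists, where $\rho=\pi(\lambda(v^k))/(1+\alpha)$. After decreasing $\gamma$, the last estimate shows that the difference quotients of $\Psi_t$ and $\Psi$ at $y$ differ by at most $Ce^{-\gamma t}V(y)$. So $\Psi$ is locally Lipschitz, and the claim holds with

$$\omega=(\nabla_x\Psi,-\nabla_r^+\Psi). \tag{10}$$

The final identity follows by letting $u\to\infty$ in $\omega_{t+u}(y)=\mathbb E_y[\omega_u(y_t)A_{0,t}]$. ∎

**Lemma B.4.** *Assumption 3.3 holds with $U=\{|x|<1,\ r=0\}$.*

*Proof.* Consider a period of length $\Delta$ in which each neuron $j$ fires once, at time $j\Delta/(K+1)$. Let $P$ be the propagator over this period when $\lambda'$ is replaced by zero in (2) and every pre-spike potential equals zero in (3). It is block triangular, with diagonal blocks

$$e^{-\Gamma\Delta}\qquad\text{and}\qquad\frac{\lambda(-v_{reset})}{\lambda(0)}\,I_K.$$

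Its spectral radius is less than one, whatever the weights. Choose $m$ so that $m$ such periods followed by one silent period give a propagator of norm at most $1/4$. Set $L=(m+1)\Delta$.

By Gronwall's inequality and continuity, there is $\eta>0$ such that $\|A_{0,L}\|\le1/2$ under three conditions:

- The spikes follow this schedule up to time shifts smaller than $\eta$.
- Each firing neuron has pre-spike potential in $(-\eta,\eta)$.
- We have $\sum_j\int_0^L\lambda'(v^j_t)\,dt<\eta$.

Since $\lambda$ is bounded, $\lambda'$ takes arbitrarily small values. Hold all potentials at such a value except on short intervals around the scheduled spikes, where they are steered to meet the second condition. By (8), this path is produced by a continuous function $\bar z$. The three conditions persist when the spike times are close to the schedule and $z$ lies in a thin tube about $\bar z$ on $[\eta',L-\eta']$, with $\eta'$ small.

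The process $z$ has full support and a continuous positive transition density. Therefore $\mathbb P_y(z\text{ lies in the tube},\ z_L\in dz)\ge c\,dz$ on any given bounded set, uniformly in $y\in U$. Given $B$, the spike train has density at least $\lambda_-^{mK}e^{-K\lambda_+L}$ near the schedule, because no spike there falls in a refractory period. The final silent period gives $r_L=0$.

Integrating over the spike times proves the minorisation with $\nu$ uniform on $U$. The proof of Lemma B.2 shows that $\pi(U)>0$. ∎

*Proof of Theorem 3.3.*

*Step 1: the mean.* Let $f(y)=\mathbb E_y[\omega(y_1)b_1]$, so that $|f|\le CV$. By Lemmas B.1–B.3,

$$\partial\,\mathbb E_y\Phi_T=\mathbb E_yG_T=\sum_{n=1}^T\mathbb E_y[\omega_{T-n}(y_n)b_n]=T\pi(f)+O(V(y)). \tag{11}$$

This holds locally uniformly in $\theta$. Dividing by $T$ shows that $\rho$ is $C^1$ with $g=\pi(f)$. Integrating against $\pi$ proves (i).

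*Step 2: conditioning on an initial segment.* Put $W_n=\omega(y_n)\xi_n$. This is a Markov sensitivity, with $\omega$ in place of $\ell$. By (4) and the Markov property,

$$\mathbb E[G_T\mid\mathcal F_n]=\omega_{T-n}(y_n)\xi_n+\mathbb E_{y_n}G_{T-n}.$$

Fix $p\ge1$. Lemma B.1 gives $\|\xi_n\|_{2p}\le Ce^{Cn}$. By (11) and Lemma B.3, there is $\varepsilon>0$ such that

$$\big\|\mathbb E[G_T-gT\mid\mathcal F_n]-(W_n-gn)\big\|_p\le C\big(1+e^{Cn-\gamma(T-n)}\big)\le C,\qquad n\le\varepsilon T. \tag{12}$$

In particular, $\mathbb EW_n=gn+O(1)$.

*Step 3: the lower bounds.* Let $g\ne0$. Fix $m$ such that $|\mathbb EW_{m+n}-\mathbb EW_n|\ge1$ for all $n$. For $p>1$, Theorem 3.1 with $q=1$ gives $\max_{t\le m+n}\|W_t\|_p\ge C^{-1}e^{cn}$. Take $m+n=\lfloor\varepsilon T\rfloor$. Then (12) and Jensen's inequality give the lower bound in (ii). The upper bound follows from Lemma B.1.

For (iii), condition on the histories of all $M$ runs up to time $n$. By (12) and Theorem 3.2 with $p=1$,

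$$\mathbb E|\bar G_T-gT|\ge\max_{n\le\varepsilon T}\mathbb E|\bar W_n-gn|-C\ge\tfrac14|g|\lfloor\varepsilon T\rfloor-C$$

whenever $M\le e^{cT}$ and $c$ is small. Together with (i), this proves (iii).

*Step 4: the score estimator.* Put $\chi_t=\sum_{\tau\le t}e^{-(t-\tau)}\partial J_{k(\tau)}$. It has no component along the potentials. At parameter $\theta+\varepsilon$, the process $x-\varepsilon\chi$ therefore solves the equations for parameter $\theta$, with $dB$ replaced by $dB+\varepsilon H_t\,dt$, where

$$H_t=\Sigma^{-1}\big(\partial a+(I-\Gamma)\chi_t\big).$$

Given the uniform variables, $H$ is adapted and bounded by $C(1+\bar N_T)$, so Girsanov's theorem applies. Differentiate its density at $\varepsilon=0$ and average over the uniform variables, using the domination in Lemma B.1. This gives

$$\mathbb EG_T=\mathbb E\Big[\Phi_T\int_0^TH_t\cdot dB_t\Big].$$

Since $\Phi_T\le CT$ and $\sup_t\mathbb E|H_t|^2<\infty$, this estimator has second moment at most $CT^3$. With (i), this proves (iv). ∎

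## C Feed-forward networks

*Proof of Theorem 4.1.* We first show that $\mathbb E|\xi_T|$ grows at most polynomially. Let $S^j_T$ be the part of $S_T$ due to neuron $j$.

By (2)–(3), the pair $(\xi^{v_k},\xi^{s_k})$ solves a linear system forced in its first coordinate. The homogeneous part has the following generator between spikes and jump matrix at the spikes of neuron $k$:

$$\begin{pmatrix}-\mu_1&0\\ \lambda'(v^k)&0\end{pmatrix},\qquad\begin{pmatrix}1&\mu_1v_{reset}/\lambda(v^k_{\tau-})\\0&\lambda(v^k_\tau)/\lambda(v^k_{\tau-})\end{pmatrix}. \tag{13}$$

Its propagator $A^k_{u,t}$ thus has nonnegative entries. The forcing is the measure

$$F^k(du)=\mu_1(\partial c_k+\xi^{i_k}_u)\,du-\mu_1\sum_{\tau:\,k(\tau)\ne k}w_{k(\tau)k}\,\partial\tau\ \delta_\tau(du).$$

Integrating the equation for $\xi^{i_k}$ gives

$$|F^k|([0,T])\le C\Big(T+\bar N_T+\sum_{j:\,w_{jk}\ne0}S^j_T\Big).$$

Since the graph has no cycle, $A^k_{u,t}$ is a diagonal block of $A_{u,t}$. Positivity, the strong Markov property and Lemma B.3 now give, for $t\le T$,

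$$\mathbb E|\xi^{s_k}_t|\le\mathbb E\int_0^t(A^k_{u,t})_{sv}\,|F^k|(du)\le C\,\mathbb E\Big[\sup_{u\le T}V(y_u)\ |F^k|([0,T])\Big].$$

By Lemma B.2, the supremum exceeds $T^2$ with probability at most $CTe^{-cT^2}$. By Lemma B.1 and Hölder's inequality, that event contributes $O(1)$.

Neuron $k$ spikes at rate at most $\lambda(v^k)$, so $\mathbb ES^k_T\le\int_0^T\mathbb E|\xi^{s_k}_t|\,dt$. Induction along the graph gives $\mathbb ES_T\le CT^C$. Then $\mathbb E|\xi_T|\le CT^C$ by (9).

Apply Theorem 3.1 with $p=1$ and $m=1$, taking for $\ell$ any coordinate of $\xi$. For every $q<1$ we obtain

$$\mathbb E|G_{n+1}-G_{1,n+1}|^q\le Ce^{-cn}. \tag{14}$$

Extend the stationary process to negative times. By (14), $G_{-n,0}$ converges in $L^q$. It has the law of $G_n$, which proves both claims. ∎

*Proof of Corollary 4.1.* By the ergodic theorem, each rescaled path converges uniformly to its line. Its length has bounded moments of all orders. The truncated signatures therefore converge in $L^2$, which gives the first limit.

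The Marcus signature is an ordered product of factors $\exp(te_0/T)$ for gaps of length $t$ and $\exp(e_j/T)$ for spikes of neuron $j$. Differentiating in one spike time replaces its factor by the commutator $T^{-1}[e_0,\exp(e_j/T)]$, which is $O(T^{-2})$. With probability tending to one, all $2M$ trains have at most $CT$ spikes. On that event $|\partial\mathcal L_T|\le CT^{-2}\bar S_T$.

Theorem 4.1 and the bound in Lemma B.1, applied over one time step, give $\sup_n\mathbb E(S_{n+1}-S_n)^q<\infty$ for $q<1$. Hence

$$\mathbb E(T^{-2}\bar S_T)^q\le CM^{1-q}T^{1-2q},$$

which tends to zero when $q$ is close enough to 1. ∎

## D The scalar neuron

### D.1 Proof of Theorem 4.2

Index coordinates by $\{v,s\}$. By (13), each $A_n$ is invertible and nonnegative, and its $s$-row is strictly positive. Both entries of $b_n$ are strictly positive.

Let $D_n=\ell A_{1,n+1}b_1$ be the response at lag $n$. Then $\bar G_T=\sum_{n<T}\bar D_n$, where $\bar D_n$ is an average of $M$ independent copies of $D_n$. Different lags are dependent. By Lemma B.3 and (14),

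$$\mathbb ED_n\to g,\qquad\mathbb ED_n^{1/2}\le Ce^{-c_0n}\quad\text{for some }c_0>0. \tag{15}$$

*Step 1: both entries of $\omega$ are bounded below on bounded sets.* We have $\omega\ge0$. On paths without spikes, $(A_{0,\Delta})_{ss}=1$ and $(A_{0,\Delta})_{sv}=\int_0^\Delta\lambda'(v_t)e^{-\mu_1t}dt$. Restrict to such paths that stay in a bounded set. For $y$ in a bounded set, a bounded interval $I$ and $f\ge0$, we get

$$\mathbb E_y[(A_{0,\Delta})_{si}\,f(y_\Delta)]\ge c\int_If(v,0)\,dv,\qquad i\in\{v,s\}. \tag{16}$$

Since $\omega(y)=\mathbb E_y[\omega(y_t)A_{0,t}]$, the claim follows unless $\omega^s(\cdot,0)=0$ almost everywhere. Suppose that this is the case.

Start from $(v,0)$, and consider paths with one spike in $(0,1)$ and no other before time $1+\Delta$. On these paths $(A_{0,1+\Delta})_{vs}>0$, and the final state has a law equivalent to Lebesgue measure on $\{r=0\}$. The same identity then forces $\omega^v(\cdot,0)=0$ almost everywhere. By (10), $\Psi(\cdot,0)$ equals a constant $\Psi_*$.

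Now start from $(v,r)$ with $r>0$, and let $\zeta\ge r/\lambda_+$ be the end of the refractory period. Since $\Phi_\zeta=r/(1+\alpha)$,

$$\Psi(v,r)=\mathbb E[\Psi(v_\zeta,0)-\rho\zeta]\le\Psi_*-\rho r/\lambda_+.$$

By (10), $\omega^s(v,0)\ge\rho/\lambda_+>0$, a contradiction. This proves the claim, and also $g=\mathbb E[\omega(y_1)b_1]>0$.

*Step 2: the paths that carry the mean.* Define a probability measure $\hat{\mathbb P}$ on paths marked by indices $i_1,i_2,\ldots\in\{v,s\}$. Up to time $n$, its density with respect to $\mathbb P$ times counting measure is

$$g^{-1}\,\omega^{i_n}(y_n)\,(A_n)_{i_ni_{n-1}}\cdots(A_2)_{i_2i_1}\,b_1^{i_1}.$$

These densities are consistent by Lemma B.3. Under $\hat{\mathbb P}$, the pair $(y_n,i_n)$ is a Markov chain. Call its kernel $\hat P$.

For $m\ge2$ let $\hat V(y,i)=V(y)^m/\omega^i(y)$. We have $\hat V\ge cV^{m-1}$, and

$$\frac{\hat P\hat V(y,i)}{\hat V(y,i)}=\mathbb E_y\Big[\frac{V(y_1)^m}{V(y)^m}\sum_j(A_1)_{ji}\Big].$$

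By Lemmas B.1 and B.2, the upper limit of this ratio as $|v|\to\infty$ is at most $Ce^{-m\mu_1}$, with $C$ independent of $m$. For large $m$, Step 1 then gives $\hat P\hat V\le\frac12\hat V+C$. Inequality (16) gives a minorisation for $\hat P^\Delta$ on bounded sets. By Harris' theorem, the marked chain converges in total variation to a stationary law that integrates $\hat V$. Also $\sup_n\hat{\mathbb E}\hat V(y_n,i_n)<\infty$.

The Furstenberg–Kesten theorem [24] states that, for a stationary ergodic sequence of matrices with integrable $\log^+\|A_n\|$, the quantity $n^{-1}\log\|A_{1,n}\|$ converges almost surely to a constant $h\in[-\infty,\infty)$. It applies to the stationary marked process, since the conditional mean of $\|A_{n+1}\|$ is at most $C\hat V(y_n,i_n)$. The matrices are invertible, so this convergence is a shift-invariant event. It therefore also holds under $\hat{\mathbb P}$.

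By positivity,

$$c\,\min_i(A_{n+1})_{si}\ \min_ib_1^i\ \|A_{1,n}\|\le D_n\le\|A_{1,n+1}\|\,|b_1|.$$

Under $\hat{\mathbb P}$, the first minimum converges in law to a strictly positive variable. Hence $n^{-1}\log D_n\to h$ in $\hat{\mathbb P}$-probability.

For $E\in\mathcal F_{n+1}$ and any $R$, splitting according to whether $V(y_{n+1})\le R$ gives

$$\mathbb E[D_n;E]=\frac g{1+\alpha}\,\hat{\mathbb E}\Big[\frac{\mathbf 1\{i_{n+1}=s\}}{\omega^s(y_{n+1})};E\Big]\le C_R\,\hat{\mathbb P}(E)+CR^{-m}.$$

So events of vanishing $\hat{\mathbb P}$-probability contribute $o(1)$ to $\mathbb ED_n$. By (15), $\mathbb E[D_n;D_n\le e^{c_0n}]\le Ce^{-c_0n/2}$. Since $g>0$, this forces $h\ge c_0$. We conclude that, for every $\varepsilon>0$,

$$\mathbb E\big[D_n;\ |\log D_n-hn|>\varepsilon hn\big]\to0. \tag{17}$$

*Step 3: the batch average.* Let $n_*=h^{-1}\log M$ and $t_*=\min\{T,n_*\}$. Fix $\varepsilon\in(0,1/2)$.

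For $n\le(1-\varepsilon)n_*$, truncate $D_n$ at $e^{(1+\varepsilon)hn}\le M^{1-\varepsilon^2}$. Bounding the variance of the truncated part gives

$$\mathbb E|\bar D_n-\mathbb ED_n|\le CM^{-\varepsilon^2/2}+2\,\mathbb E[D_n;D_n>e^{(1+\varepsilon)hn}].$$

By (15) and (17), these lags contribute $g\min\{T,(1-\varepsilon)n_*\}+o(t_*)$ in $L^1$.

Further lags occur only if $t_*\ge(1-\varepsilon)n_*$. We split them into three ranges, with $C_1$ a large constant.

- Lags between $(1-\varepsilon)n_*$ and $(1+\varepsilon)n_*$ have total mean at most $C(\varepsilon n_*+1)$.
- For $(1+\varepsilon)n_*<n\le C_1n_*$, the level $e^{(1-\varepsilon/2)hn}$ is at least $M^{1+\varepsilon/4}$. By Markov's inequality, the probability that any sample at any such lag reaches its level is at most $Cn_*M^{-\varepsilon/4}\to0$. By (17), the parts below these levels have total mean $o(n_*)$.
- By (15), the sum over $n>C_1n_*$ has moment of order $1/2$ at most $CM^{1/2}e^{-c_0C_1n_*}$. This tends to zero for large $C_1$.

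Divide by $t_*$, let $M,T\to\infty$, and then let $\varepsilon\to0$. ∎

### D.2 Proof of Proposition 4.1

By (2)–(3), $\partial\tau_n$ is determined by $\mathcal B$ and $\tau_1,\dots,\tau_n$, and $|\partial\tau_n|\le C_n(1+\tau_n)$. The time $\tau_n$ is at most the sum of the first $n$ clock lengths divided by $\lambda_-$, uniformly in $\theta$. By dominated convergence, $(\partial\tau_n)$ is an unbiased causal rule.

Given another such rule, put $e_n=\mathbb E[\dot\tau_n\mid\mathcal B,\tau_1,\tau_2,\dots]-\partial\tau_n$. By causality, $e_n$ is determined by $\mathcal B$ and $\tau_1,\dots,\tau_n$. Suppose that $e_1=\dots=e_{n-1}=0$. Subtracting the two unbiasedness identities gives

$$\mathbb E[\partial_nf(\tau_1,\dots,\tau_n)\,e_n\mid\mathcal B]=0\qquad\text{for all }f\in C_b^1(\mathbb R^n).$$

Every smooth compactly supported function equals $\partial_nf$ for some such $f$. Testing against a countable dense family gives $e_n=0$, and induction proves the first claim.

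In the chain rule for $\Phi_T$, the coefficients of the $\partial\tau_n$ are determined by $\mathcal B$ and the spike times. The modified estimator therefore has conditional mean $G_T$. Jensen's inequality transfers both lower bounds. ∎
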